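# Univariate Budget Convex Optimization with Wrong Intervals: An Infinite Staircase of Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In zeroth-order budget convex optimization, each query returns an interval that contains the value of the objective and shrinks with the budget spent at the query point. We ask what happens when an adversary may make a fraction $\eta$ of these intervals wrong. Suppose that a budget $B$ buys an interval of length of order $B^{-\alpha}$. For $\eta<2-\sqrt3$, the optimal error is still of order $B^{-\alpha}$, up to a logarithmic factor. For $\eta>1/3$, it does not tend to zero. In between there are infinitely many phase transitions, at the points $1/3,\,3/11,\,11/41,\dots$ given by $\eta_j=1/(4-\eta_{j-1})$. For $\eta_j<\eta<\eta_{j-1}$, the optimal error is of exact order $B^{-\alpha j/(j+1)}$. The upper bounds are attained by a deterministic algorithm, and the lower bounds hold for randomized ones.

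## 1 Introduction

How well can a convex function be minimized from approximate evaluations whose error bars cannot all be trusted?

Bachoc, Cesari, Colomboni and Paudice (2022a) introduced a model for objectives that are computed with incremental precision, such as series or long simulations. Once a budget $\mathfrak B$ has been spent at a point, the optimizer sees an interval of length at most $c/\mathfrak B^\alpha$ around the value there. With $T$ equal budgets summing to $B$, their Dyadic Search minimizes an $L$-Lipschitz convex function on $[0,1]$ with error $O(c/B^\alpha+Le^{-\Omega(T)})$.

This guarantee needs every interval to be correct. A single wrong one can make Dyadic Search discard the minimizer for good. Yet error bars often come from heuristic stopping rules or from statistical estimates. We therefore let a fraction $\eta$ of the intervals be wrong, at times chosen by an adversary.

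The classical theory of searching with lies suggests that nothing happens until $\eta=1/3$. We confirm this for exact evaluations. For fuzzy ones, the answer is quite different. Let
$$\eta_0=\tfrac13,\qquad \eta_j=\frac1{4-\eta_{j-1}},\qquad\text{so that}\qquad \eta_1=\tfrac3{11},\quad\eta_2=\tfrac{11}{41},\quad \eta_j\downarrow 2-\sqrt3 .$$
If $\omega=c/B^\alpha\le L$ and $T$ exceeds a large enough multiple of $\ln(e+L/\omega)$, then the minimax error is as follows, up to factors depending only on $\alpha$ and $\eta$.

| Fraction of wrong intervals | Minimax error |
|---|---|
| $\eta<1/6$ | $\omega$ |
| $1/6\le\eta<2-\sqrt3$ | between $\omega$ and $\omega\ln^\alpha(e+L/\omega)$ |
| $\eta_j<\eta<\eta_{j-1}$, for $j=1,2,\dots$ | $L^{1/(j+1)}\,\omega^{j/(j+1)}$ |
| $\eta>1/3$ | $L$ |

Our contributions are the following.

- We design an algorithm, Skeptical Search, that attains all the upper bounds in the table. With exact evaluations, it converges exponentially fast for every $\eta<1/3$.
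- We prove lower bounds that match on every step of the staircase. Hence the critical fraction for keeping the exponent $\alpha$ is exactly $2-\sqrt3\approx0.268$.
- Bachoc et al. observed that $L$ disappears from the error as the budgets become infinitesimal. We show that this remains true for $\eta<1/6$, whereas for $\eta>2-\sqrt3$ a power of $L$ is unavoidable, however fine the budgets are.

**Related Work.** Later work on the budget model treats cumulative regret, stochastic optimization and coordinate descent (Bachoc et al., 2022b, 2024). Evaluations of tunable accuracy are also studied for non-convex objectives (Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2024) and for gradient oracles (Paing and Jacot, 2026). Carpentier et al. (2026) obtain the sharp univariate rate under independent sub-Gaussian noise. These models do not let an adversary violate a constant fraction of the error bounds.

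Adversarial errors are classical in binary search (Rivest et al., 1980; see the survey by Pelc, 2002). For adaptive yes-or-no questions, the tolerable fraction of lies is $1/3$ (Berlekamp, 1964; Spencer and Winkler, 1992). We are not aware of an earlier result in which lies and limited precision combine to produce further thresholds.

We borrow three ideas. The base case of our lower bound is Berlekamp's argument with three candidates. Discarding groups of mutually contradictory answers goes back to the majority algorithm of Boyer and Moore (1991). The geometric growth of the budget from one scale to the next is the mechanism behind Dyadic Search. All our proofs are self-contained.

**Outline of the paper.** Section 2 defines the model and Section 3 describes Skeptical Search. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. The full proof of the upper bound is in Appendix A.

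## 2 Setting

Let $\mathcal F$ be the class of convex $L$-Lipschitz functions on $[0,1]$. For a general compact interval $I$, replace $L$ by $L|I|$ throughout. The objective $f\in\mathcal F$ is fixed and unknown. A total budget $B$ is split into $T$ equal parts.

> **Optimization Protocol 1**
>
> For $t=1,\dots,T$:
> 1. The optimizer chooses $X_t\in[0,1]$ and spends $B/T$ there.
> 2. The environment, knowing the past, returns a closed interval $J_t$.
>
> Finally, the optimizer recommends $R_T\in[0,1]$.

**Assumption 1.** For every $t$, we have $|J_t|\le c/\mathfrak B_t^\alpha$, where $c\ge0$, $\alpha>0$, and $\mathfrak B_t$ is the budget spent at $X_t$ in rounds $1,\dots,t$.

**Assumption 2.** There are at most $\eta T$ rounds $t$ with $f(X_t)\notin J_t$.

A wrong interval thus affects only its own round. The optimizer knows $c,\alpha,L,B,T$ and $\eta$. Its error is $f(R_T)-f^\star$, where $f^\star=\min f$.

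An *answer* is a pair $(X_t,J_t)$. A function $g$ *agrees* with it if $g(X_t)\in J_t$. At any time, the *survivors* are the members of $\mathcal F$ that disagree with at most $\eta T$ of the answers received so far. We write $\lambda_j=1/\eta_j$, so that
$$\lambda_0=3,\qquad\lambda_j=4-1/\lambda_{j-1},\qquad\lambda_j\uparrow\lambda_\infty=2+\sqrt3 .$$

For the upper bound, we extend each $f\in\mathcal F$ to $\mathbb R$, with slope $-L$ to the left of $0$ and slope $L$ to the right of $1$. A query outside $[0,1]$ is simulated by querying the nearest endpoint and shifting the interval. Let $S_f(t)=\{x:f(x)\le f^\star+t\}$. By convexity, for any minimizer $x^\star$ and any $\theta\ge1$,
$$S_f(\theta t)\subset x^\star+\theta\,\bigl(S_f(t)-x^\star\bigr).\tag{1}$$

## 3 Skeptical Search

The algorithm has two layers. An inner procedure takes its answers at face value and locates the bottom of the function. A main loop keeps rerunning this procedure on stored answers. It retires answers in groups, each of which forces any misleading function to disagree many times.

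There are three variants, (i), (ii) and (iii), one for each part of Theorem 1. The parameters are an integer $k$, a number $\omega\ge c/B^\alpha$, accuracies $\delta_0<\gamma$, and a tolerance $\varepsilon\le L$. Variant (i) also takes an integer $j\ge1$. Their values are fixed in Appendix A. Put
$$A=6k+5,\qquad K=(A+1)(4k+1),$$
and let $M$ be the least power of two with $M\ge(k+2)K$.

A *request* $(x,\delta)$ asks for an answer at $x$ of length at most $\delta$. We denote the midpoint of that answer by $y(x)$. By Assumption 1, once
$$N(\delta)=\bigl\lceil T(\omega/\delta)^{1/\alpha}\bigr\rceil$$
rounds have been spent at $x$, each further query at $x$ fulfils the request.

**Zooming.** The inner procedure starts with the window $W=[-2,3]$ and the mesh $h=1$. Let $p$ be the integer with $2^p\delta_0\in[L,2L)$. For $\delta=2^p\delta_0,\,2^{p-1}\delta_0,\dots,\delta_0$, it performs the following step.

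1. Request $(x,\delta)$ for every $x\in(h/M)\mathbb Z$ within distance $Mh$ of $W$. Let $z$ minimize $y$ among these points, and put $m=y(z)$. Let $[z^-,z^+]$ be the convex hull of the points with $y\le m+(A-1)\delta$.
2. Reset $h$ to the largest power of two with $kh\le z^+-z^-$. The *floor* is a set of $k$ points of $h\mathbb Z\cap[z^-,z^+]$. The *left wall* consists of the $k$ largest points of $h\mathbb Z$ strictly below $z^-$, and the *right wall* of the $k$ smallest strictly above $z^+$. Reset $W$ to the convex hull of these $3k$ points.

The answers at the floor and at the two walls form the *certificate* of accuracy $\delta$.

**Lowering the walls.** The values at the last walls may be far above $m$. Variants (i) and (ii) therefore continue as follows, on each side of the last point $z$.

For $i=1,\dots,k$, run a bisection with requests of accuracy $\gamma$, starting from the inner endpoint $z$ and the outer endpoint $z\pm8$. Stop at the first point with $|y-(m+6i\gamma)|\le2\gamma$. Otherwise, the new point replaces the outer endpoint if $y$ is too large, and the inner endpoint if $y$ is too small.

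The $k$ stopping points form a second wall on that side. Of the two walls, keep the one whose outermost point is closer to $z$. The floor and the two kept walls form the *final certificate*. In variant (iii), the final certificate is simply that of accuracy $\delta_0$.

**Warrants.** Each request after the first zooming step has a *warrant*, which is a set of earlier answers that justifies making it. For a zooming request, this is the certificate of the previous step. For a bisection request, it consists of the answers at $z$ and at the two current endpoints, omitting the endpoint $z\pm8$.

**Verdicts.** Given weights $\mu,\nu\ge0$ with $2\mu+\nu=1$, a *verdict* consists of $\lfloor\mu k\rfloor$ answers from each wall of the final certificate and $\lfloor\nu k\rfloor$ answers from its floor. For $q\in\{0,1,\dots,\infty\}$, define
$$\mu_q=\frac1{\lambda_q-1},\qquad\nu_q=\frac{\lambda_q-3}{\lambda_q-1}.$$

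- In variant (i), put $\rho=(\varepsilon/L)^{1/j}$ and $s_q=\rho^{\,j-q}$ for $0\le q\le j$. Let $D\le1$ be the supremum of $\operatorname{dist}(S_f(\varepsilon),S_{f'}(\varepsilon))$ over all current survivors $f,f'$. The *rank* of the verdict is the least $q\ge0$ with $D\le5s_{q+1}$, so $q\le j-1$. The weights are $(\mu_q,\nu_q)$ if $|W|\le s_q$, and $(0,1)$ otherwise.
- In variant (ii), the weights are always $(\mu_\infty,\nu_\infty)$.
- In variant (iii), the verdict is instead the whole final certificate.

The main loop keeps a cache with at most one answer per request. To *approve* $(x,\delta)$ is to spend $N(\delta)$ rounds at $x$ without caching their answers. To *retire* answers is to remove them from the cache.

> **Algorithm 2: Skeptical Search**
>
> Approve all requests of the first zooming step. Then, until $T$ rounds have been used, run the inner procedure from its start on the cached answers, and act according to the outcome.
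>
> 1. It reaches an approved request with no cached answer. Query the point once and cache the answer. If no member of $\mathcal F$ agrees with the whole cache, retire a smallest subset with which no member agrees.
> 2. It reaches an unapproved request $(x,\delta)$. Retire the warrant. If $kN(\delta)$ warrants have now been retired for this request, approve it.
> 3. It finishes. Retire a verdict.
>
> Recommend the projection onto $[0,1]$ of a point that lies in $S_f(4\varepsilon)$ for every survivor $f$.

An iteration that uses no round shrinks the cache, so the loop ends. Appendix A shows that every step is well defined.

## 4 Upper bound

**Theorem 1.** *In each case below, there are $c_1,c_2>0$, depending only on $\alpha$, $\eta$ and (in the first case) $j$, with the following property. Let*
$$\omega=\frac c{B^\alpha}+Le^{-c_2T}.$$
*For every $f\in\mathcal F$ and every environment satisfying Assumptions 1 and 2, the error of the corresponding variant of Skeptical Search is at most:*

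*(i) $c_1L^{1/(j+1)}\omega^{j/(j+1)}$, if $j\ge1$ and $\eta<\eta_{j-1}$;*

*(ii) $c_1\,\omega\ln^\alpha(e+L/\omega)$, if $\eta<2-\sqrt3$;*

*(iii) $c_1\,\omega$, if $\eta<1/6$.*

Part (iii) has the same form as the bound for Dyadic Search, so a small constant fraction of wrong intervals changes only the constants. Part (i) with $j=1$ and $c=0$ gives exponential convergence for all $\eta<1/3$. The staircase therefore requires evaluations that are both fuzzy and unreliable.

*Proof sketch.* We account separately for the three kinds of retired groups.

1. A contradictory group has at most three answers. Every function disagrees with at least a third of it.
2. A function either disagrees with almost a third of a warrant, or the corresponding request lies in a short list determined by that function. The total cost of this list is a small fraction of $T$.
3. Suppose that two survivors have no common near-minimizer. We find a weighted family of current and former survivors, of total weight $\lambda_{j-1}$, whose weighted disagreement with each verdict is almost the size of the verdict.

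Adding up gives $\lambda_{j-1}\eta T\ge(1-O(1/k))T$, which is false for large $k$. Parts (ii) and (iii) are similar, with $\lambda_\infty$ and $6$ in place of $\lambda_{j-1}$. ∎

The full proof is in Appendix A.

## 5 Lower bound

We now show that every step of the staircase is necessary. The hard objective has a flat floor between two steep walls, and three alternatives to it must be ruled out. The left wall may be fake, with the floor sloping imperceptibly to the left. The same may happen on the right. Finally, the floor may be fake and hide a smaller copy of the whole problem.

**Theorem 2.** *Let $\omega=c/B^\alpha\in(0,L]$. For every randomized algorithm, there are $f\in\mathcal F$ and an environment satisfying Assumptions 1 and 2 for which the expected error is at least $\omega/2$. If $j\ge0$ and $\lfloor\eta T\rfloor\ge\eta_jT$, they can also be chosen so that the expected error is at least*
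$$\frac{L^{1/(j+1)}\,\omega^{j/(j+1)}}{768\,(j+1)} .$$

*Proof.* All our intervals have length $\omega$, so Assumption 1 holds. We describe them by their midpoints.

The first statement is proved as in Bachoc et al. (2022a). The midpoint $0$ is always correct for both functions $\pm\omega(x-1/2)$, and their errors at any point add up to $\omega$.

For the second statement, say that two functions *conflict* if their sets of $\varepsilon$-minimizers are disjoint. We prove the following by induction on $j$.

**Claim.** *Let $\varepsilon\ge\omega$ and $LR\ge5\varepsilon(256\varepsilon/\omega)^j$. There is a family $\mathcal G_j(L,R)$ of $3j+3$ convex $L$-Lipschitz functions from $[-R,R]$ to $[-LR,LR]$ with this property. For all integers $E\ge0$ and $0\le T\le\lambda_jE$, an adversary can answer $T$ queries so that two conflicting members each disagree with at most $E$ answers.*

*The family.* If $j=0$, put $w=0$ and $\sigma=L$. If $j\ge1$, put $w=R\omega/(16\varepsilon)$ and $\sigma=4\varepsilon/R\le L$. Define
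$$g(x)=L\max\{|x|-w,0\},\qquad f_+(x)=\max\{-L(x+w),\,-\sigma(x+w)\},\qquad f_-(x)=f_+(-x).$$
These take values in $[-LR,LR]$. We have $f_+=g$ on $[-R,-w]$, and $|f_+-g|\le2\sigma w\le\omega/2$ on $[-w,w]$. The $\varepsilon$-minimizers of $f_+$ lie in $[3R/4,R]$, while those of $g$ satisfy $|x|\le R/16+R/5$. So $g$ conflicts with $f_+$, and likewise with $f_-$.

If $j\ge1$, the family $\mathcal G_{j-1}(L/4,w/4)$ exists, because $Lw/16=LR\omega/(256\varepsilon)$. Let $\pi$ be the projection onto $[-w/4,w/4]$, and put
$$\Phi_x(y)=\max\Bigl\{L(|x|-w),\;y+\tfrac L4|x-\pi x|-\tfrac{Lw}2\Bigr\}.$$
For each $\phi\in\mathcal G_{j-1}(L/4,w/4)$, add the function $\tilde\phi(x)=\Phi_x(\phi(\pi x))$ to the family. It is a maximum of two convex $L$-Lipschitz functions. Since $|\phi|\le Lw/16$, we have
$$\tilde\phi=g\ \text{ for }|x|\ge w,\qquad-Lw\le\tilde\phi\le0\ \text{ for }|x|\le w,\qquad\tilde\phi=\phi-\tfrac{Lw}2\ \text{ for }|x|\le\tfrac w4 .$$
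Moreover, $\tilde\phi(x)\ge\phi(\pi x)-Lw/2$ everywhere. Hence $\pi$ maps $\varepsilon$-minimizers of $\tilde\phi$ to $\varepsilon$-minimizers of $\phi$, and conflicts are preserved.

*The strategy.* The adversary starts by answering $g(X_t)$. Let $n_-$, $n_0$ and $n_+$ count the queries answered so far in $\{x<-w\}$, $[-w,w]$ and $\{x>w\}$. During this stage, $g$ has no disagreements, $f_\pm$ has at most $n_\pm$, and each $\tilde\phi$ has at most $n_0$.

If $\min(n_-,n_+)\le E$ until the end, then $g$ and one of $f_\pm$ prove the claim. Otherwise, consider the moment just before the first answer that would violate this inequality. By symmetry, assume that $n_+=E<n_-$. At most $(\lambda_j-2)E-n_0$ queries remain to be answered.

Suppose first that $j=0$ or $n_0\ge(1-1/\lambda_{j-1})E$. Then at most $E$ queries remain, and the adversary answers them according to $f_+$. Both $g$ and $f_+$ end with at most $E$ disagreements.

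Otherwise, $E'=E-n_0>E/\lambda_{j-1}$, and the number of remaining queries is at most
$$E'+(1-1/\lambda_{j-1})E\le\lambda_{j-1}E'.$$
The adversary now runs the strategy for $\mathcal G_{j-1}(L/4,w/4)$ with allowance $E'$. When $x$ is queried, it obtains that strategy's answer $y$ to $\pi x$ and returns $\Phi_x(y)$. Since $\Phi_x$ is $1$-Lipschitz, $\tilde\phi$ agrees whenever $\phi$ does. So two conflicting functions $\tilde\phi$ end with at most $n_0+E'=E$ disagreements. This proves the claim.

*Conclusion.* Identify $[0,1]$ with $[-R,R]$ for $R=1/2$. Take $E=\lfloor\eta T\rfloor$ and $\varepsilon=L^{1/(j+1)}\omega^{j/(j+1)}/256$. If $\varepsilon<\omega$, the first statement suffices. Otherwise the claim applies, since $\varepsilon(256\varepsilon/\omega)^j=L/256$.

For each $f\in\mathcal G_j(L,R)$, define an environment with objective $f$. It follows the adversary until this would produce an $(E+1)$-th wrong interval, and it is truthful from then on. It satisfies Assumption 2.

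Fix the random seed of the algorithm. The environments of the two conflicting members in the claim produce the same transcript, so the error exceeds $\varepsilon$ for one of them. Averaging over the seed, the expected errors of the $3j+3$ members add up to at least $\varepsilon$. ∎

## 6 Conclusions

We determined the optimal exponent of univariate budget convex optimization for every fraction $\eta$ of wrong intervals other than the transition points $\eta_j$. It equals $\alpha$ for $\eta\le2-\sqrt3$. It then passes through all the values $\alpha j/(j+1)$, and vanishes beyond $1/3$. On each step, our bounds match up to constant factors.

We do not know whether the logarithm in Theorem 1(ii) is needed for $1/6\le\eta<2-\sqrt3$. Unlike Dyadic Search, our algorithm uses equal budgets and knows the parameters of the problem, and we have not tried to make it computationally efficient. Removing these restrictions, and finding the thresholds in higher dimension, remain open.

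## A Full proof of Theorem 1

Let $\lambda$ equal $\lambda_{j-1}$, $\lambda_\infty$ or $6$ in variant (i), (ii) or (iii) respectively. Fix an integer $k>40$ such that
$$\lambda\eta<1-40/k.\tag{2}$$
Put $n=\ln(e+L/\omega)$, $\delta_0=C_1\omega$ and $\gamma=C_2\,\omega n^\alpha$. The constants $1\le C_1<C_2$ and $c_2$ are chosen in Lemma 4. In the three variants, set
$$\varepsilon=\max\bigl\{3K\gamma,\;L^{1/(j+1)}(2K\delta_0)^{j/(j+1)}\bigr\},\qquad\varepsilon=3K\gamma,\qquad\varepsilon=3K\delta_0$$
respectively.

Any recommendation has error at most $L$, so we may assume $\omega\le L$. Then $\varepsilon$ has the order claimed in the theorem, and it suffices to bound the error by $4\varepsilon$. For the same reason, we may assume $\varepsilon\le L$. This implies $\delta_0<L$ and $n\le2\ln(L/\omega)\le2c_2T$.

### A.1 Contradictions

**Lemma 1.** *If no member of $\mathcal F$ agrees with a finite set of answers, then the same is true of some subset of at most three answers.*

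*Proof.* Undoing the shifts, we may assume that the answers $(x_i,[J_i^-,J_i^+])$ have $x_i\in[0,1]$. On $[0,1]$, define
$$g(x)=\min_{i,i',\;\theta\in[0,1]}\Bigl\{\theta J_i^++(1-\theta)J_{i'}^++L\bigl|x-\theta x_i-(1-\theta)x_{i'}\bigr|\Bigr\}.$$
This is the infimal convolution of $L|\cdot|$ with the lower convex envelope of the points $(x_i,J_i^+)$. So $g\in\mathcal F$, and $g(x_i)\le J_i^+$ for all $i$. By hypothesis, $g(x_a)<J_a^-$ for some $a$.

Let $i,i'$ attain the minimum at $x_a$. Every $f\in\mathcal F$ that agrees with answers $i$ and $i'$ has $f(x_a)\le g(x_a)$, so it disagrees with answer $a$. ∎

The subset retired in case 1 of Algorithm 2 must contain the newest answer. By induction, some $g\in\mathcal F$ agrees with the whole cache whenever the inner procedure is run.

### A.2 Certificates

We will show that each certificate of accuracy $\delta$ has the following two properties. For the final certificate, $\delta=\delta_0$.

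- **(C1)** Its points lie in $W$, and $|W|\le4kh$. The floor lies in $h\mathbb Z$, with midpoints in $[m,m+A\delta]$.
- **(C2)** The walls lie on their respective sides of $z$. Each wall has an accuracy $\delta'\ge\delta$, and its midpoints increase by at least $2\delta'$ from each point to the next one outward.

Consider a certificate, or a subset of one. We say that $f$ *passes* a wall point if it agrees there and also at a point of the same wall closer to $z$. It *passes* a floor point if it agrees there and also at floor points on both sides of it. Otherwise it *fails* the point. Among the points where $f$ agrees, it fails at most one in each wall and at most two in the floor.

Properties (C1) and (C2) have three consequences for any $f\in\mathcal F$.

- **(P1)** If $f$ passes a left-wall point $l$, then all its minimizers lie to the right of $l$, and $f\ge f(l)\ge f^\star+\delta$ on $(-\infty,l]$. The symmetric statement holds on the right.
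- **(P2)** If $f$ passes a floor point $x$, then all its subgradients at $x$ have absolute value at most $(A+1)\delta/h\le K\delta/|W|$.
- **(P3)** If $f$ passes a point in each wall and a floor point $x$, then $f(x)\le f^\star+K\delta$, $\;S_f(\delta/2)\subset W$, and $|S_f(\delta/2)|\ge h/K$.

The first two follow from the monotonicity of difference quotients. For the third, (P1) gives $S_f(\delta/2)\subset W$, and then (P2) gives $f(x)\le f^\star+4k(A+1)\delta$. Take an agreeing floor point on each side of $x$. Between them, $f\le f(x)+(A+1)\delta\le f^\star+K\delta$. Thus $|S_f(K\delta)|\ge2h$, and (1) completes the proof.

**Lemma 2.** *If some $g\in\mathcal F$ agrees with all the answers read, then each zooming step is well defined, and its certificate satisfies (C1) and (C2). Moreover, $g(z)\le g^\star+2\delta$.*

*Proof.* Let $W_0,h_0$ be the window and the mesh before the step of accuracy $\delta$. Then
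$$S_g(\delta)\subset W_0,\qquad |S_g(\delta)|\ge h_0/K,\qquad|W_0|\le4kh_0 .$$
For the first step, this follows from $\delta\in[L,2L)$. For later steps, it follows from (C1) and (P3) by induction.

The requested points in $S_g(\delta)$ span a length of at least $kh_0/M$. Their midpoints are at most $g^\star+3\delta/2\le m+2\delta$, so they lie in $[z^-,z^+]$. Hence the new mesh satisfies $h\ge h_0/M$. We also get $m\le g^\star+3\delta/2$ and $g(z)\le g^\star+2\delta$.

By convexity, $g\le m+(A-\frac12)\delta\le g^\star+(A+1)\delta$ on $[z^-,z^+]$. This bounds the midpoints of the floor. By (1), it also places $[z^-,z^+]$ in an interval of length $4k(A+1)h_0$ that meets $W_0$. The walls extend it by at most $kh\le z^+-z^-$ on each side. So all $3k$ points lie within $8k(A+1)h_0\le Mh_0$ of $W_0$, and they have been requested. Since $z^+-z^-<2kh$, property (C1) holds.

The innermost point $u$ of a wall satisfies $g(u)-g(z)>(A-2)\delta=3(2k+1)\delta$ and $|u-z|\le(2k+1)h$. By convexity, $g$ increases by at least $3\delta$ with each further outward step of length $h$. This gives (C2). ∎

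In particular, the last point $z$ lies in $S_g(2\delta_0)\subset[-2,3]$.

**Lemma 3.** *Consider variant (i) or (ii).*

*(a) Fix $z\in[-2,3]$ and $f\in\mathcal F$. At most $O(kn)$ bisection requests based at $z$ can have a warrant with which $f$ fully agrees.*

*(b) Under the hypothesis of Lemma 2, all the bisections stop. The final certificate satisfies (C1) and (C2), and all its midpoints lie in $[m,m+A\gamma]$.*

*Proof.* Fix a side and an index $i$. Let $u$ be the outer endpoint and $v$ the inner one. If $f$ agrees with the warrant, then
$$f(u)>f(z)+(6i+1)\gamma,\qquad f(v)<f(z)+(6i-1)\gamma .$$
For an updated endpoint, this follows from the bisection rule. It is trivial for $v=z$. For $u=z\pm8$, it follows from $f(z\pm8)\ge f(z)+2L$ and $3K\gamma\le L$.

The bracket thus has length at least $2\gamma/L$, which leaves $O(n)$ possible depths. Its interior contains the unique point on that side of $z$ where $f=f(z)+6i\gamma$, which leaves one bracket per depth. This proves (a). Taking $f=g$ shows that the bisections stop.

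Successive stopping points have midpoints at least $2\gamma$ apart. The values of $g$ at these points exceed $g(z)$ and increase with $i$, so by convexity the points move outward. This gives (C2).

The kept wall lies between $z$ and the outermost point of either candidate. Hence it lies in $W$, and $g\le m+(6k+3)\gamma$ on it. Its midpoints are at least $m$ by construction. This completes (b). ∎

### A.3 Rounds outside verdicts

**Lemma 4.** *The constants $C_1,C_2,c_2$ can be chosen, depending only on $k$ and $\alpha$, so that the following holds. Let $U$ be the number of rounds whose answers belong to no retired verdict. Every $f\in\mathcal F$ disagrees with at least $U/3-4T/k$ of these answers.*

*Proof.* Fix $f$. Call a retired warrant *sound* in either of two cases:

- it is a certificate, and $f$ passes a point in each of its three parts;
- it is a bisection warrant, and $f$ fully agrees with it.

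The function $f$ disagrees with at least a fraction $1/3-1/k$ of every other retired warrant. By Lemma 1, the same holds for every retired contradictory group.

Let $\mathcal X$ consist of the requests of the first zooming step and all requests for which a sound warrant was retired. Below, $C$ denotes constants that depend only on $k$ and $\alpha$.

By (P3), a sound certificate of accuracy $\delta$ has $h/K\le|S_f(\delta/2)|\le4kh$, and its window contains $S_f(\delta/2)$. For a given $\delta$, this leaves at most $C$ powers of two for $h$, and hence at most $C$ possible requests in the next step.

Each base point $z$ of a bisection belongs to an approved request of accuracy $\delta_0$. There are at most $T/N(\delta_0)\le C_1^{1/\alpha}$ such requests. With Lemma 3(a), we obtain
$$\sum_{(x,\delta)\in\mathcal X}N(\delta)\le C\sum_{i=0}^pN(2^i\delta_0)+CC_1^{1/\alpha}\,nN(\gamma)\le C\bigl(C_1^{-1/\alpha}T+n\bigr)+CC_1^{1/\alpha}\bigl(C_2^{-1/\alpha}T+n\bigr).$$
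Recall that $n\le2c_2T$. Choose $C_1$ large, then $C_2$ large, and then $c_2$ small, so that this sum is at most $T/k^3$.

A warrant has at most $3k$ answers, and at most $kN(\delta)$ warrants are retired for a request $(x,\delta)$. So the sound warrants contain at most $3T/k$ answers in total.

Every approval other than the initial ones follows the retirement of $kN(\delta)$ nonempty warrants, and all retired groups are disjoint. Hence approvals use at most $T/k+T/k^3\le2T/k$ rounds. The final cache holds at most one answer per approved request, so it holds at most $2T/k$ answers.

At least $U-7T/k$ answers therefore belong to contradictory groups or to warrants that are not sound. The lemma follows, since $(1/3-1/k)(U-7T/k)\ge U/3-4T/k$. ∎

### A.4 Verdicts

The objective is a survivor, and compact intervals that intersect pairwise have a common point. It therefore suffices to rule out two final survivors $f_1,f_2$ for which
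$$G_1=S_{f_1}(4\varepsilon)\qquad\text{and}\qquad G_2=S_{f_2}(4\varepsilon)$$
are disjoint. Suppose that they exist, with $f_1^\star\le f_2^\star$. Let $H$ be the convex hull of $G_1\cup G_2$.

Call a verdict *low for $f$* if its level $m$ is at most $f^\star+3\varepsilon$, and *high for $f$* otherwise. A verdict that is low for $f_1$ is also low for $f_2$.

**Variant (iii).** If a verdict is low for $f_1$, every floor point where $f_i$ agrees lies in $G_i$. So one of the two functions disagrees at each floor point. If the verdict is high for $f_1$, then (P3) shows that $f_1$ fails all the points of some part.

In both cases, $f_1$ and $f_2$ together have at least $k-2$ disagreements among the $3k$ answers. By Lemma 4,
$$2\eta T\ge\frac{2U}3-\frac{8T}k+\Bigl(\frac13-\frac1k\Bigr)(T-U)\ge\frac T3-\frac{9T}k ,$$
which contradicts (2).

**Variants (i) and (ii).** Fix a verdict with weights $(\mu,\nu)$. Passing now refers to the answers in this verdict. Choose a left-wall point $l$, a floor point $x$ and a right-wall point $r$ from it, omitting any part of weight zero. Define
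$$\chi(f)=\mu\,\mathbb I\{f\text{ fails }l\}+\nu\,\mathbb I\{f\text{ fails }x\}+\mu\,\mathbb I\{f\text{ fails }r\},$$
and let $\bar\chi(f)$ be the average of $\chi(f)$ over all such choices. Rounding loses at most three points, and at most four failed points are agreements. Hence
$$f\text{ disagrees with at least }k\bar\chi(f)-7\text{ answers of the verdict.}\tag{3}$$

By Lemma 3(b), we have $|f-m|\le(A+1)\gamma$ at every point where $f$ agrees. Together with $\varepsilon\ge3K\gamma$, (P1) and (P3), this gives three facts.

- **(V1)** If the verdict is low for $f$, then every point that $f$ passes lies in $S_f(4\varepsilon)$.
- **(V2)** If $f$ passes $l$ and $r$, then its minimizers lie in $[l,r]$. If the verdict is also high for $f$, then $S_f(2\varepsilon)\subset[l,r]$.
- **(V3)** If $f$ passes $l$, $x$ and $r$, then $[l,r]\subset S_f(\varepsilon)$, and the verdict is low for $f$.

We next choose auxiliary functions $\varphi_q$. In variant (ii), we assign rank $\infty$ to every verdict and put $\varphi_q=f_1$ for all $q\ge1$.

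In variant (i), let $1\le q\le j-1$. If $|H|>3s_q$, or if no verdict has rank at least $q$, put $\varphi_q=f_1$. Otherwise, consider the time of the last verdict of rank at least $q$. At that time $D>5s_q$, while $|H|\le3s_q$. So some survivor $\varphi_q$ of that time satisfies
$$\operatorname{dist}\bigl(S_{\varphi_q}(\varepsilon),H\bigr)>s_q .\tag{4}$$
In all cases, $\varphi_q$ has at most $\eta T$ disagreements in the verdicts of rank at least $q$.

The main step is the following inequality. For every verdict of rank $q$ and every choice of $l,x,r$,
$$\chi(f_2)+2\chi(f_1)+\sum_{i=1}^q(\lambda_i-\lambda_{i-1})\,\chi(\varphi_i)\ge1 .\tag{5}$$

If the verdict is low for $f_1$, then by (V1) no point is passed by both $f_1$ and $f_2$. So $\chi(f_1)+\chi(f_2)\ge1$, and (5) holds. From now on, assume that the verdict is high for $f_1$.

*Case 1: variant (i), with $|W|>s_q$.* Here $\nu=1$. Both $f_1$ and $f_2$ were survivors when the verdict was retired. So there are points $z_i\in S_{f_i}(\varepsilon)$ with $|z_1-z_2|\le5s_{q+1}$.

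Pick a point $\xi$ strictly between $G_1$ and $G_2$. Then $f_i(\xi)-f_i(z_i)>3\varepsilon$ for both $i$. For some $i$, the point $\xi$ lies on the segment from $z_i$ to $x$. Every subgradient of that $f_i$ at $x$ has absolute value at least
$$\frac{3\varepsilon}{5s_{q+1}}=\frac{3\rho\varepsilon}{5s_q}>\frac{K\delta_0}{|W|},$$
because $\rho\varepsilon\ge2K\delta_0$. By (P2), $f_i$ fails $x$, and (5) holds.

*Case 2: variant (i), with $q=0$ and $|W|\le s_0=\varepsilon/L$.* Here $\mu=1/2$. Since $|S_{f_1}(2\varepsilon)|\ge4\varepsilon/L$, fact (V2) shows that $f_1$ fails $l$ or $r$. Thus $2\chi(f_1)\ge1$.

*Case 3: variant (i), with $q\ge1$ and $|W|\le s_q$, or variant (ii).* Here $11/3\le\lambda_q<4$, so $\nu\le1/3\le\mu$. If $[l,r]$ misses $H$, then each of $f_1,f_2$ fails $l$ or $r$ by (V2). The left side of (5) is then at least $3\mu\ge1$. So assume that $[l,r]$ meets $H$.

Call $f_1$ and the functions $\varphi_i$ in (5) the *rivals*. Their total weight in (5) is $\lambda_q-1$. No rival passes all of $l,x,r$. For $f_1$, this follows from (V3), because the verdict is high. For a rival satisfying (4), it follows from (V3), because $[l,r]$ meets $H$. Hence every rival has $\chi\ge\nu$. There are three possibilities for $f_2$.

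(a) *It fails $l$ or $r$.* The left side of (5) is at least
$$\mu+(\lambda_q-1)\nu=\frac1{\lambda_q-1}+\lambda_q-3\ge\frac38+\frac23>1,$$
since the middle expression increases with $\lambda_q$.

(b) *It passes $l$ and $r$, and the verdict is low for it.* By (V1), $[l,r]\subset G_2$. No rival has a minimizer in $G_2$, so every rival fails $l$ or $r$. The left side of (5) is at least $(\lambda_q-1)\mu=1$.

(c) *It passes $l$ and $r$, and the verdict is high for it.* By (V3), $\chi(f_2)\ge\nu$. In variant (ii), the left side of (5) is then at least $\lambda_\infty\nu_\infty=1$.

In variant (i), we check that $\varphi_q$ fails $l$ or $r$. If $|H|\le3s_q$, then (4) holds. Since $[l,r]$ meets $H$ and has length at most $s_q$, it contains no minimizer of $\varphi_q$, and (V2) applies. If $|H|>3s_q$, then $\varphi_q=f_1$. Were $f_1$ to pass $l$ and $r$, facts (V2) and (1) would put both $G_1$ and $G_2$ inside $[l-s_q,r+s_q]$. This would give $|H|\le3s_q$, a contradiction.

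The left side of (5) is therefore at least
$$\lambda_{q-1}\nu_q+(\lambda_q-\lambda_{q-1})\mu_q=\frac{\lambda_q-\lambda_{q-1}(4-\lambda_q)}{\lambda_q-1}=1,$$
by the recursion that defines $\lambda_q$. This proves (5).

**Conclusion.** We count disagreements with weights. Give weight $1$ to those of $f_2$ and weight $2$ to those of $f_1$. Give weight $\lambda_q-\lambda_{q-1}$ to those of $\varphi_q$ in verdicts of rank at least $q$. Each of these counts is at most $\eta T$, so the weighted total is at most $\lambda\eta T$.

By (3), (5) and $\lambda<4$, each verdict contributes at least $k-28$ to this total, and it contains at most $k$ answers. By Lemma 4, applied to $f_1$ and $f_2$, the other rounds contribute at least $U-12T/k$. Therefore
$$\lambda\eta T\ge\Bigl(1-\frac{28}k\Bigr)(T-U)+U-\frac{12T}k\ge\Bigl(1-\frac{40}k\Bigr)T,$$
which contradicts (2).

The sets $S_f(4\varepsilon)$ of the final survivors thus have a common point. Projecting it onto $[0,1]$ does not increase the objective, so the error is at most $4\varepsilon$. ∎
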